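# Network Flows and Network Lasso Survive Random Node Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Lasso is known to be accurate when the empirical graph carries large flows between its labelled nodes. That graph, however, is spanned by whichever data points happened to be collected. We show that its flows are those of the population. Keep the nodes of an arbitrary weighted graph on $N$ nodes independently at random. Suppose, roughly, that no single random node or edge decides more than a $1/R$ share of a cut. Then all maximum flows between labelled nodes are preserved simultaneously, up to a factor $1+\mathrm{polylog}(N)/\sqrt R$. This extends Karger's sampling theorem from edges to nodes, and the dependence on $R$ is optimal. It follows that the sample inherits the flow condition for network Lasso. We also obtain a quantitative large-sample limit of network Lasso for bounded similarity kernels on arbitrary probability spaces, with no assumption of smoothness or dimension.

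## 1 INTRODUCTION

The network Lasso (nLasso) of Hallac et al. (2015) fits a few labels while penalizing total variation (TV) over a similarity graph. Jung and Vesselinova (2019) and Jung et al. (2019) tie its accuracy to flows between the training set and the cluster boundaries. They take the graph as given. Its nodes are usually a random sample, so one would like to know when such a graph has the required flows, and what nLasso on it estimates.

For randomly sampled *edges* the answer is classical. All cuts and flows are preserved once the sampling rate times the edge connectivity is polylogarithmic (Karger, 1999; Benczúr and Karger, 2015; Fung et al., 2011). For randomly sampled *nodes*, partial answers are known.

- Censor-Hillel et al. (2017) show that global vertex connectivity is preserved up to a constant factor.
- Andoni et al. (2014) preserve flows up to $1+\varepsilon$ when no two of the random nodes are adjacent.
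- Node sampling for dense cut problems is well understood (Goldreich et al., 1998; Alon et al., 2003; Barak et al., 2011; Bender and Krauthgamer, 2026). The error there is a fraction of the *total* edge weight, which can be far larger than a cluster boundary.
- García Trillos and Slepčev (2016) prove a continuum limit for TV on Euclidean point clouds, and García Trillos et al. (2022) give rates on manifolds. They transport population points to nearby sample points, so their bounds depend on the geometry and deteriorate with the dimension.

**Contribution.** We prove a node sampling theorem with relative error for arbitrary weighted graphs and non-uniform sampling probabilities (Theorem 1). To our knowledge it is the first such result. We then show that the flow condition of Jung and Vesselinova passes from the population to the sample, and we derive a geometry-free limit theorem for nLasso (Theorem 2).

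The proof uses the tree decomposition of Räcke (2002). Using such a tree to remove a residual demand follows Sherman (2013). From the Max-Cut analysis of Bender and Krauthgamer (2026) we take two ideas: matching cuts between two weightings of the nodes, and enlarging a sample-dependent class so that it can be symmetrized. The new step attaches each node to the centroid of its neighbourhood in the tree. This makes the sampling error proportional to the cut under study.

**Outline.** Section 2 describes the sampling model and Section 3 recalls nLasso. Section 4 states and proves the results.

**Notation.** The letters $C,c$ without indices denote positive absolute constants, which may change between occurrences. Products and absolute values of vectors are entrywise. We write $a_\pm=\max(\pm a,0)$ and, for random $X$, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. "Binary" means $\{0,1\}$-valued.

## 2 PROBLEM FORMULATION

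### 2.1 Population Graph and Empirical Graph

The population is a simple connected graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ with $N\ge3$ nodes and capacities $c_{ij}=\sqrt{W_{ij}}$. Put

$$c(i,S)=\sum_{j\in S}c_{ij},\quad d_i=c(i,\mathcal V),\quad \|x\|_{\rm TV}=\sum_{\{i,j\}}c_{ij}|x_i-x_j|,\quad \mathrm{cut}(S)=\|1_S\|_{\rm TV}.$$

Node $i$ is kept independently with probability $q_i\in(0,1]$. Let $\mathcal U=\{i:q_i<1\}$. The training set $\mathcal M$, of size $M$, is always kept. Random training sets are treated in Section 4.2.

Set $\xi_i=1/q_i$ if $i$ is kept and $\xi_i=0$ otherwise. The *empirical graph* $\mathcal G^\xi$ has capacities $c^\xi_{ij}=\xi_i\xi_jc_{ij}$, and we denote its TV by $\|x\|_\xi$.

### 2.2 Flows

A flow is an antisymmetric function $h$ on the edges. Its demand at $i$ is $\sum_jh_{ij}$. By the max-flow min-cut theorem, a vector $f$ with $\sum_i f_i=0$ is the demand of a flow with $|h_{ij}|\le c_{ij}$ if and only if $\sum_{i\in S}f_i\le\mathrm{cut}(S)$ for all $S$.

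**Definition 1** (Jung and Vesselinova, 2019). The set $\mathcal M$ *resolves* a partition of $\mathcal V$ with constants $K,L$ if every assignment of values $\pm Lc_{ij}$ to the boundary edges extends to a flow with the following properties. It satisfies $|h_{ij}|\le c_{ij}$ inside the clusters. Its demands are at most $K/M$ in absolute value on $\mathcal M$ and vanish elsewhere.

### 2.3 Redundancy

**Definition 2.** The pair $(\mathcal G,q)$ is *$R$-redundant* if, for all $S\subseteq\mathcal V$:

- **(R1)** $c_{ij}\le q_jd_i/R$ for $i\in\mathcal V$ and $j\in\mathcal U$.
- **(R2)** $\min\{c(j,S),c(j,\mathcal V\setminus S)\}\le q_j\,\mathrm{cut}(S)/R$ for $j\in\mathcal U$.
- **(R3)** $c_{ij}\le q_iq_j\,\mathrm{cut}(S)/R$ for $i,j\in\mathcal U$ with $c(i,S)\ge d_i/2$ and $c(j,S)\le d_j/2$.

Condition (R1) makes degrees concentrate. Condition (R2) limits what one node can carry across a cut. Condition (R3) does the same for one edge joining two neighbourhoods that the cut separates. There is a simple sufficient condition.

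**Lemma 1.** Suppose $c_{ij}\le1$, $q_i\ge q$ and $d_-\le d_i\le d_+$. Let $\Gamma=\min\{\mathrm{cut}(S):d_-/2\le|S|\le N/2\}$ and $R=\frac q2\min\{d_-,\Gamma/d_+\}$. If $R\ge1$, the pair is $R$-redundant.

*Proof.* (R1) is immediate. For (R2), assume $|S|\le N/2$. If $|S|<d_-/2$, the minimum is at most $|S|$ and $\mathrm{cut}(S)\ge|S|d_-/2$. Otherwise the minimum is at most $d_+$ and $\mathrm{cut}(S)\ge\Gamma$. In (R3), both sides of the cut have at least $d_-/2$ nodes, and $q^2\Gamma=(qd_+)(q\Gamma/d_+)\ge R$. ∎

## 3 THE NETWORK LASSO

With $\|x\|_{\mathcal M}^2=M^{-1}\sum_{i\in\mathcal M}x_i^2$, nLasso computes

$$\hat x\in\arg\min_x\ \|x-y\|_{\mathcal M}^2+\lambda\|x\|_{\rm TV}.\tag{1}$$

Its fitted values on $\mathcal M$ depend on the graph only through the seminorm

$$\Phi(a)=\min\{\|x\|_{\rm TV}:x=a\text{ on }\mathcal M\},\qquad a\in\mathbb R^{\mathcal M}.$$

For binary $a$, this is the maximum flow between the two label classes. Let $\hat x^\xi$ and $\Phi^\xi$ be the same objects for $\mathcal G^\xi$.

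The minimization in $\Phi$ is essential. Unlike edge sampling, node sampling cannot preserve all cuts of $\mathcal V$, since the set of dropped nodes has empirical cut zero.

## 4 SAMPLING PROPERTIES OF NETWORK LASSO

### 4.1 Flows over a Sampled Graph

Let $\alpha\ge1$ be the quality of a tree cut sparsifier of $\mathcal G$, defined in (5) below. One can always take $\alpha\le C\log^3N$.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $(\mathcal G,q)$ be $R$-redundant, and suppose that

$$\varepsilon:=C_0\,\alpha\log N/\sqrt R\le1.$$

**(a)** With probability at least $1-N^{-10}$,

$$(1+\varepsilon)^{-1}\Phi(a)\le\Phi^\xi(a)\le(1+\varepsilon)\Phi(a)\qquad\text{for all }a\in\mathbb R^{\mathcal M}.$$

**(b)** Fix a flow $h$ with $|h_{ij}|\le c_{ij}$ whose demands vanish on $\mathcal U$. With probability at least $1-N^{-10}$, there is a flow $h'$ with exactly the same demands such that

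$$|h'_{ij}-\xi_i\xi_jh_{ij}|\le\varepsilon c^\xi_{ij}\qquad\text{on every edge.}$$

Subdividing each edge and sampling only the new nodes recovers the edge sampling theorems cited above, up to logarithmic factors.

The rate $R^{-1/2}$ is optimal. Join two labelled nodes by $k$ unit-capacity paths of length two, and sample at rate $q\le1/2$. Then $R=qk$, and the empirical maximum flow is $\mathrm{Bin}(k,q)/q$.

Condition (R3) cannot be dropped. Use $k$ paths of length three, with capacities $k,1,k$, and take $q=k^{-2/3}$. Then (R1) and (R2) hold with $R=k^{1/3}$, but with probability tending to one no path survives.

**Corollary 1.** On the event in Theorem 1(a), for all labels $y$ and all $\lambda>0$,

$$\|\hat x^\xi-\hat x\|^2_{\mathcal M}\le2\varepsilon J^*,$$

where $J^*$ is the optimal value of (1).

*Proof.* Let $a,b$ be the restrictions of $\hat x,\hat x^\xi$ to $\mathcal M$. Adding the two strong convexity inequalities gives

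$$2\|a-b\|_{\mathcal M}^2\le\lambda[\Phi(b)-\Phi^\xi(b)+\Phi^\xi(a)-\Phi(a)]\le\varepsilon\lambda[\Phi^\xi(b)+\Phi(a)]\le\varepsilon(2+\varepsilon)J^*.\qquad∎$$

**Corollary 2.** Under the assumptions of Theorem 1, let $\mathcal M$ resolve a partition of $\mathcal G$ with constants $K$ and $L\ge1$. With probability at least $1-N^{-9}$, it resolves the induced partition of $\mathcal G^\xi$ with constants $K$ and $L'=L(1-\varepsilon)/(1+\varepsilon L)$.

*Proof.* For each cluster $\mathcal C$, take a flow $h$ from Definition 1 that enters $\mathcal C$ on all its boundary edges. Apply Theorem 1(b) to $h/L$. Summing the demands of the resulting flow over $S\subseteq\mathcal C$ gives

$$L'c^\xi(S,\mathcal V\setminus\mathcal C)\le c^\xi(S,\mathcal C\setminus S)+K|S\cap\mathcal M|/M.$$

Here $c^\xi(\cdot,\cdot)$ is the total capacity between two sets. For any choice of signs, the left side bounds the absolute amount that the boundary edges inject into $S$. Join a sink to the nodes of $\mathcal C\cap\mathcal M$ with capacities $K/M$, and apply the max-flow min-cut theorem inside $\mathcal C$. ∎

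### 4.2 nLasso for i.i.d. Data

Let $Z_1,\dots,Z_n$, $n\ge2$, be i.i.d. on an arbitrary probability space $(\mathcal Z,\mu)$. A point $z$ comprises its features, its possibly noisy label $y(z)\in[0,1]$, and whether that label is observed. The labelled points form a set $\mathcal L$ with $\mu(\mathcal L)=\beta>0$. Capacities are given by a symmetric measurable kernel $k:\mathcal Z^2\to[0,1]$.

Let $\hat x\in[0,1]^n$ and $u^*:\mathcal Z\to[0,1]$ minimize, respectively,

$$J_n(x)=\frac1{n\beta}\sum_{Z_i\in\mathcal L}(x_i-y(Z_i))^2+\frac\lambda{n(n-1)}\sum_{i<j}k(Z_i,Z_j)|x_i-x_j|,$$

$$J(u)=\frac1\beta\int_{\mathcal L}(u-y)^2d\mu+\lambda\,\mathrm{TV}(u),\qquad \mathrm{TV}(u)=\frac12\iint k(z,z')|u(z)-u(z')|\,d\mu\,d\mu.$$

The first problem is (1) with $\lambda$ rescaled. The second has a minimizer by weak compactness in $L^2$.

We assume that, for some $\rho_\pm>0$ and $0<\gamma\le\rho_-^2$,

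$$\rho_-\le\int k(z,\cdot)\,d\mu\le\rho_+\ \text{ for all }z,\qquad \mathrm{TV}(1_A)\ge\gamma\ \text{ whenever }\ \frac{\rho_-}{16}\le\mu(A)\le\frac12.\tag{2}$$

Away from the labels, the population solution need not be unique. We measure how sharply it is determined as follows. Let $A_s=\{u^*>s\}$ and

$$Q_s(A)=\frac2\beta\int_{A\cap\mathcal L}(s-y)\,d\mu+\lambda\mathrm{TV}(1_A),$$

$$\omega(\theta)=\int_0^1\sup_A\,[\theta\mu(A\triangle A_s)+Q_s(A_s)-Q_s(A)]\,ds.$$

For example, if $Q_s(A)-Q_s(A_s)\ge a\,\mu(A\triangle A_s)^2$ for all $A$ and almost all $s$, then $\omega(\theta)\le\theta^2/(4a)$.

**Theorem 2.** Assume (2) and $0<\lambda\le n^3$. Put

$$R=\min\{n\gamma/\rho_+,\ n\beta\lambda\gamma,\ n\beta\},\qquad\varepsilon_n=C\log^4n/\sqrt R.$$

Then

$$J(u^*)-\varepsilon_n\le\mathbb EJ_n(\hat x)\le J(u^*),\qquad\mathbb E\frac1{n\beta}\sum_{Z_i\in\mathcal L}(\hat x_i-u^*(Z_i))^2\le\varepsilon_n.\tag{3}$$

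Moreover, over all nodes and for every $\theta\in(0,1]$,

$$\mathbb E\frac1n\sum_{i=1}^n|\hat x_i-u^*(Z_i)|\le\frac{\omega(\theta)+\varepsilon_n}\theta.\tag{4}$$

The constant is absolute, so $\mu$, $k$ and $\lambda$ may all depend on $n$.

As an illustration, let the features have a density bounded above and below on the $d$-dimensional torus, and join points within distance $r\le1/4$. Then $\rho_\pm\asymp r^d$ and we may take $\gamma\asymp r^{2d}$. To see this, tile the torus by cubes of side $\asymp r$ such that adjacent cubes are completely joined. If two adjacent cubes have different majorities with respect to $A$, they contribute $\gtrsim r^{2d}$. Otherwise every point on the minority side has mass $\gtrsim r^d$ of opposite neighbours.

For the usual scaling $\lambda\asymp r^{-d-1}$ and label rates $\beta\gtrsim r$, the error $\varepsilon_n$ is therefore $(nr^d)^{-1/2}$ up to logarithms. The corresponding sampling terms in García Trillos et al. (2022, Theorem 2.2), for Cheeger cuts, are at best of order $(nr^d)^{-1/(d+2)}$. We do not address the deterministic limit $r\to0$.

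### 4.3 Proof of Theorem 1

The proof has two parts. The first transfers a cut from one weighting of the nodes to the other, with an error measured in a tree. The second bounds that error by the cut itself. The probabilistic estimates are collected in Lemma 2, which follows the proof.

We use the following result of Räcke (2002); see Räcke and Shah (2014) for better values of $\alpha$. There is a rooted tree $\mathcal T$ with leaf set $\mathcal V$ and at most $2N$ edges, with the following property. For a tree edge $\tau$, let $T_\tau$ be the set of leaves below it and let $w_\tau=\mathrm{cut}(T_\tau)>0$. For a labelling $z$ of the tree nodes, let $\Delta_\tau z$ be its value at the lower end of $\tau$ minus its value at the upper end. Then every binary signal $x$ has a binary *tree extension* $z$ with

$$\|z\|_{\mathcal T}:=\sum_\tau w_\tau|\Delta_\tau z|\le\alpha\|x\|_{\rm TV},\qquad\alpha\le C\log^3N.\tag{5}$$

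Throughout, $\eta=\log N/\sqrt R$. Taking $C_0$ large makes $\alpha\eta$ as small a constant as we wish.

**Centroids.** For each $i$, give leaf $j$ the weight $c_{ij}$. Choose a tree node $\pi(i)$ whose removal leaves components of weight at most $d_i/2$. A binary tree labelling $z$ then defines a binary signal $m=m(z)$ by $m_i=z_{\pi(i)}$.

Let $z^\tau$ be the indicator of the subtree below $\tau$, and let $m^\tau=m(z^\tau)$. Then

$$m=\text{constant}+\sum_\tau(\Delta_\tau z)\,m^\tau.\tag{6}$$

By the centroid property, $m_i^\tau=1$ implies $c(i,T_\tau)\ge d_i/2$, and $m_i^\tau=0$ implies $c(i,T_\tau)\le d_i/2$. Hence

$$\sum_jc_{ij}|z^\tau_j-m_i^\tau|=\min\{c(i,T_\tau),c(i,\mathcal V\setminus T_\tau)\}.\tag{7}$$

The sum of (7) over $i$ is at most $2w_\tau$.

For a nonnegative vector $e$, define the cost

$$t(z,e)=\|z\|_{\mathcal T}+\sum_id_ie_i.$$

If $z$ is the tree extension of $x$, then $d_i|x_i-m_i|\le\sum_jc_{ij}(|x_i-x_j|+|z_j-m_i|)$. Expanding the last difference along the tree and using (5) and (7) gives

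$$t(z,|x-m|)\le5\alpha\|x\|_{\rm TV}.\tag{8}$$

For a vector $\vartheta$ of node weights, define three quantities that are linear in $\vartheta$:

$$d_i(\vartheta)=\sum_j\vartheta_jc_{ij},\qquad Y_i(z,\vartheta)=\sum_j\vartheta_jc_{ij}|m_i-m_j|,\qquad A_i(z,\vartheta)=d_i(\vartheta)-2Y_i(z,\vartheta).$$

The form $\sum_i\vartheta'_iA_i(z,\vartheta)$ is symmetric in $\vartheta$ and $\vartheta'$. Finally, summing over ordered pairs, put

$$B_{sr}(u,x)=\sum_{i,j}s_ir_jc_{ij}|u_i-x_j|.$$

Thus $B_{11}(x,x)=2\|x\|_{\rm TV}$ and $B_{\xi\xi}(x,x)=2\|x\|_\xi$.

We work on the event of Lemma 2. For $r,s\in\{1,\xi\}$, its part (i) and the triangle inequality give

$$B_{sr}(u,x)\le C\,t(z,\,s|u-m|+r|x-m|),\tag{9}$$

$$t(z,s|u-m|)\le2B_{sr}(u,x)+C\,t(z,r|x-m|).\tag{10}$$

**Part 1: transferring a cut.** Let $(r,s)$ be $(1,\xi)$ or $(\xi,1)$, and let $\kappa\in\{1,2\}$. Let $x$ and $z$ be binary, and put $t_0=t(z,r|x-m|)$. We claim that some binary $u$, equal to $x$ outside $\mathcal U$, satisfies

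$$B_{ss}(u,u)+(\kappa-1)B_{sr}(u,x)\le\kappa B_{rr}(x,x)+C\eta t_0.\tag{11}$$

Among such signals, let $u$ minimize $B_{ss}(u,u)+2\kappa B_{sr}(u,x)$. Comparing with the signal that equals $m$ on $\mathcal U$, (9) shows that the minimum is at most $Ct_0$. By (10), the vector $e=s|u-m|+\kappa r|x-m|$ therefore satisfies

$$t(z,e)\le Ct_0.$$

For $a\in\{0,1\}$, let

$$g_i(a)=\sum_jc_{ij}\big(s_j|a-u_j|+\kappa r_j|a-x_j|\big),\qquad g_i^*=\min\{g_i(0),g_i(1)\}.$$

Minimality in the coordinate $u_i$ gives $s_ig_i(u_i)=s_ig_i^*$ for $i\in\mathcal U$. Outside $\mathcal U$ we have $s_i=r_i=1$ and $u_i=x_i$. Consequently,

$$B_{ss}(u,u)+(\kappa-1)B_{sr}(u,x)-\kappa B_{rr}(x,x)=\sum_i[s_ig_i(u_i)-r_ig_i(x_i)]\le\Big|\sum_i(\xi_i-1)g_i^*\Big|.\tag{12}$$

To bound the right side, put $\vartheta=s+\kappa r=(1+\kappa)+\kappa'(\xi-1)$, where $\kappa'\in\{1,\kappa\}$. Binary values satisfy

$$|u_j-m_i|=|m_j-m_i|+|u_j-m_j|(1-2|m_i-m_j|),$$

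and likewise for $x_j$. So $g_i(m_i)=Y_i(z,\vartheta)+A_i(z,e)$. Since $g_i(0)+g_i(1)=d_i(\vartheta)$,

$$g_i^*=Y_i(z,\vartheta)+A_i(z,e)-\big(2A_i(z,e)-A_i(z,\vartheta)\big)_+.\tag{13}$$

Replace $A_i(z,\vartheta)$ by $(1+\kappa)A_i(z,1)$ in the last term. After this replacement, Lemma 2(ii) bounds the contribution of each term of (13) to (12) by $C\eta t_0$.

The replacement changes (13) by at most $2|A_i(z,\xi-1)|$. It does so only on the set $I$ where one of the two positive parts is nonzero. Both $\vartheta$ and the constant vector $1+\kappa$ lie between $1$ and $3(1+\xi)$. Every $i\in I$ therefore satisfies

$$d_i\le6Y_i(z,1+\xi)+2d_i(e).$$

By Lemma 2(i), it follows that $\sum_{i\in I}(1+\xi_i)d_i\le Ct_0$.

Let $e^\pm_i=(1+\xi_i)\,1\{i\in I,\ \pm A_i(z,\xi-1)>0\}$. By the symmetry of $A$ and Lemma 2(ii),

$$\sum_{i\in I}(1+\xi_i)|A_i(z,\xi-1)|=\sum_j(\xi_j-1)\big[A_j(z,e^+)-A_j(z,e^-)\big]\le C\eta t_0.$$

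This bounds the effect of the replacement on (12), and proves (11).

**Part 2: bounding the tree cost.** For binary $x$, let $t^*(x)=\min_zt(z,\xi|x-m(z)|)$, the minimum being over binary $z$. We claim that

$$t^*(x)\le C\alpha\|x\|_\xi.\tag{14}$$

Apply (11) with $(r,s)=(\xi,1)$, $\kappa=2$ and the minimizing $z$. This gives $u$ with

$$2\|u\|_{\rm TV}+B_{1\xi}(u,x)\le4\|x\|_\xi+C\eta t^*(x).$$

Now apply (10) to the tree extension of $u$, with the roles of $x$ and $u$ exchanged, and then apply (8). We obtain

$$t^*(x)\le2B_{1\xi}(u,x)+C\alpha\|u\|_{\rm TV}\le C\alpha\big(\|x\|_\xi+\eta t^*(x)\big).$$

Since $\alpha\eta$ is small, (14) follows.

For (a), use (11) with $\kappa=1$. With $(r,s)=(1,\xi)$, (8) gives $\|u\|_\xi\le(1+\varepsilon)\|x\|_{\rm TV}$. With $(r,s)=(\xi,1)$, (14) gives $\|u\|_{\rm TV}\le(1+\varepsilon)\|x\|_\xi$. In both cases $u=x$ on $\mathcal M$. For real-valued $x$, apply these statements to its level sets and integrate. The coarea formula and the triangle inequality give (a).

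For (b), the demands of the flow $\xi_i\xi_jh_{ij}$ exceed those of $h$ by

$$\zeta_i=\xi_i\sum_j(\xi_j-1)h_{ij}.\tag{15}$$

Here we used that $h$ has zero demand wherever $q_i<1$. We have $\sum_i\zeta_i=0$. For binary $x$, take the minimizing $z$ and write $\langle\zeta,x\rangle=\langle\zeta,x-m\rangle+\langle\zeta,m\rangle$. Lemma 2(iii) and (14) give

$$\langle\zeta,x\rangle\le C\eta t^*(x)\le\varepsilon\|x\|_\xi.$$

So $\zeta$ is the demand of a flow bounded by $\varepsilon c^\xi$. Subtracting this flow proves (b). ∎

Call $e$ *admissible* if $e_i=a_i+b_i\xi_i$ with $a_i,b_i\in\{0,1,2\}$. The vectors $e$ and $e^\pm$ in Part 1 are admissible.

**Lemma 2.** Fix $h$ as in Theorem 1(b), taking $h=0$ for part (a). With probability at least $1-N^{-10}$, the following hold for all binary $z$ and all admissible $e$.

**(i)** $d_i/2\le d_i(\xi)\le2d_i$ for all $i$, and $\sum_i(1+\xi_i)Y_i(z,1+\xi)\le C\|z\|_{\mathcal T}$.

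**(ii)** $|\sum_i(\xi_i-1)F_i|\le C\eta\,t(z,e)$ for each of the vectors

$$F=Y(z,1),\quad Y(z,\xi-1),\quad A(z,e),\quad\big(2A(z,e)-(1+\kappa)A(z,1)\big)_+\quad(\kappa=1,2).$$

**(iii)** The vector (15) satisfies $|\zeta_i|\le C\eta\,\xi_id_i$ and $|\langle\zeta,m\rangle|\le C\eta\|z\|_{\mathcal T}$.

*Proof.* Let $p=\lceil40\log N\rceil$. We may assume $R\ge p^2$. A maximum over $CN^2$ variables costs only a constant factor in $\|\cdot\|_p$. By Markov's inequality, $|X|\le3\|X\|_p$ except with probability $N^{-40}$. It therefore suffices to bound moments.

For a fixed vector $v$, Bernstein's inequality gives

$$\Big\|\sum_i(\xi_i-1)v_i\Big\|_p\le C\Big(\sqrt{pb\textstyle\sum_i|v_i|}+pb\Big),\qquad b=\max_{i\in\mathcal U}|v_i|/q_i.\tag{16}$$

*Single tree edges.* Write $Y_i^\tau(\vartheta)=Y_i(z^\tau,\vartheta)$ and $\hat T_\tau=\{i:m_i^\tau=1\}$. Each node of $T_\tau\triangle\hat T_\tau$ sends at least half its degree across the cut $T_\tau$. These nodes thus have total degree at most $4w_\tau$. Also, $Y_i^\tau(1)$ is at most the right side of (7) plus $c(i,T_\tau\triangle\hat T_\tau)$. With (R1) and (R2), this yields

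$$\sum_iY_i^\tau(1)\le6w_\tau,\qquad Y_i^\tau(1)\le5q_iw_\tau/R\quad(i\in\mathcal U).\tag{17}$$

Let $\xi',\xi''$ be independent copies of $\xi$, and let $\Theta=1+\xi+\xi'+\xi''$. We claim that

$$\Big\|\max_i\frac{|d_i(\xi)-d_i|}{d_i}\Big\|_p\le C\sqrt{\frac pR},\qquad\Big\|\max_{i\in\mathcal U,\tau}\frac{Y_i^\tau(\Theta)}{q_iw_\tau}\Big\|_p\le\frac{Cp}R,\qquad\Big\|\max_\tau\sum_i\frac{\Theta_iY_i^\tau(\Theta)}{w_\tau}\Big\|_p\le C.\tag{18}$$

The first bound is (16) with (R1). The second follows from (16) and (17), because (R3) gives $c_{ij}/q_j\le q_iw_\tau/R$ whenever $i,j\in\mathcal U$ and $m_i^\tau\ne m_j^\tau$.

For the third, note that $\sum_iY_i^\tau(\Theta)=\sum_j\Theta_jY_j^\tau(1)$ has norm at most $Cw_\tau$, by (16) and (17). Next,

$$\sum_i\Theta_iY_i^\tau(\Theta)=2\sum_{i\in\hat T_\tau}\Theta_iY_i^\tau(\Theta).$$

The coefficients $Y_i^\tau(\Theta)$ on the right depend only on coordinates outside $\hat T_\tau$. Condition on those coordinates and apply (16). Using the second bound, the norm is at most $Cw_\tau(1+p^2/R)\le Cw_\tau$.

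This proves (18). Together with (6), it gives (i).

*The residual demand.* The bound on $\zeta_i$ follows from (16) and (R1). By antisymmetry,

$$\langle\zeta,m^\tau\rangle=\sum_{i\in\hat T_\tau}(\xi_i-1)\sum_{j\notin\hat T_\tau}\xi_jh_{ij}+\sum_{j\notin\hat T_\tau}(\xi_j-1)\sum_{i\in\hat T_\tau}h_{ij}.$$

The inner sums are bounded by $Y^\tau_i(\xi)$ and $Y^\tau_j(1)$. Apply (16) to both outer sums, conditionally on the coordinates outside $\hat T_\tau$ for the first. By (17) and (18), the norm is at most $Cw_\tau p/\sqrt R$. Now (6) and $\sum_i\zeta_i=0$ give (iii).

*The uniform bounds.* Fix $t>0$ and consider pairs with $t(z,e)\le t$.

For $F=Y(z,\xi-1)$, the sum in (ii) is a quadratic form in $\xi-1$ with zero diagonal. By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), the $L^p$ norm of its supremum is at most a constant times that obtained by replacing one factor $\xi-1$ by $\xi''-1$. It therefore suffices to treat $Y(z,\xi'')$ in place of $Y(z,\xi-1)$.

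For given $(z,e)$, no vector $F$ now depends on $\xi$. By Jensen's inequality we may replace $\xi-1$ by $\delta=\xi-\xi'$. We then enlarge the index set to all binary $z$ and all $0\le e\le2\Theta$ with $t(z,e)\le t$. This set is invariant under each swap $\xi_i\leftrightarrow\xi_i'$, so independent random signs may be inserted. At the cost of a constant, the signs may be replaced by independent standard Gaussians $G_i$. It remains to bound the $L^p$ norm of

$$\sup_{z,e}\Big|\sum_iG_i\delta_iF_i\Big|.\tag{19}$$

Condition on $\xi,\xi',\xi''$. Define $D_i(z,\vartheta)=\sum_j\vartheta_jc_{ij}(m_j-m_i)$, which is linear in $z$. For $\vartheta\ge0$ we have $Y_i(z,\vartheta)=|D_i(z,\vartheta)|$. Checking $m_i=0$ and $m_i=1$ separately, and using $e\le2\Theta$, we also have

$$Y_i(z,e)=\min\{d_i(em),\,2D_i(z,\Theta)_+\}+\min\{d_i(e(1-m)),\,2D_i(z,\Theta)_-\}.$$

Each $F_i$ is therefore a fixed $C$-Lipschitz function, vanishing at the origin, of the $i$-th coordinates of the five vectors

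$$d(em),\quad d(e(1-m)),\quad D(z,1),\quad D(z,\xi''),\quad D(z,\Theta).$$

Let $\mathcal D$ consist of the vectors $(c_{ij}/d_j)_i$ for $j\in\mathcal V$, and the vectors $D(z^\tau,\vartheta)/w_\tau$ for tree edges $\tau$ and $\vartheta\in\{1,\xi'',\Theta\}$. It has at most $7N$ elements. By (6), all five vectors lie in $t$ times the absolutely convex hull of $\mathcal D$.

Put $\Lambda^2=\max_{v\in\mathcal D}\sum_i\delta_i^2v_i^2$. Compare the process in (19) with $C$ times the sum of five independent linear Gaussian processes over this hull. The Sudakov–Fernique inequality bounds the conditional mean of (19) by $Ct\Lambda\sqrt{\log N}$. Each variable in (19) has standard deviation at most $Ct\Lambda$, so Gaussian concentration bounds its conditional $L^p$ norm by $Ct\Lambda\sqrt p$. Both inequalities can be found in Vershynin (2018).

The vector $\delta$ vanishes outside $\mathcal U$, and $\delta_i^2\le\Theta_i/q_i$. Hence

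$$\sum_i\delta_i^2v_i^2\le\Big(\max_{i\in\mathcal U}|v_i|/q_i\Big)\sum_i\Theta_i|v_i|.$$

By (R1), (18) and the Cauchy–Schwarz inequality, $\|\Lambda\|_p\le C\sqrt{p/R}$. So (19) has norm at most $C\eta t$.

Finally, the cost of a pair with admissible $e$ is a sum of at most $6N$ terms from the deterministic list $\{w_\tau,d_i,d_i/q_i\}$. If the cost is nonzero, it lies in $[t/2,t]$ for one of $O(N\log N)$ deterministic values of $t$. If it is zero, then $F=0$. A union bound proves (ii). ∎

### 4.4 Proof of Theorem 2

We reduce the theorem to problems with a linear loss. Let $b=1+2\beta^{-1}1_{\mathcal L}$, so that $\int b\,d\mu=3$. For $|g|\le b$, define

$$Q^g(A)=\int_Ag\,d\mu+\lambda\mathrm{TV}(1_A),\qquad Q_n^g(S)=\frac1n\sum_{i\in S}g(Z_i)+\frac\lambda{n(n-1)}\sum_{i\in S,\,j\notin S}k(Z_i,Z_j).$$

Lemma 3 below states that

$$\mathbb E\min_SQ_n^g(S)\ge\inf_AQ^g(A)-\varepsilon_n.\tag{20}$$

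Let $x_i^*=u^*(Z_i)$. Then $J_n(\hat x)\le J_n(x^*)$ and $\mathbb EJ_n(x^*)=J(u^*)$.

First take $g=2\beta^{-1}1_{\mathcal L}(u^*-y)$. By first-order optimality, $u^*$ minimizes $H(u)=\int gu\,d\mu+\lambda\mathrm{TV}(u)$ over $[0,1]$-valued functions. Thus $\inf Q^g\ge H(u^*)$. With $H_n$ the empirical version of $H$,

$$0\ge J_n(\hat x)-J_n(x^*)=\frac1{n\beta}\sum_{Z_i\in\mathcal L}(\hat x_i-x_i^*)^2+H_n(\hat x)-H_n(x^*).$$

The coarea formula gives $H_n(\hat x)\ge\min Q_n^g$. Taking expectations and using (20) proves (3).

Next take $g=2\beta^{-1}1_{\mathcal L}(s-y)+\theta(2\cdot1_{A_s}-1)$. Then

$$Q^g(A)=Q_s(A)-\theta\mu(A\triangle A_s)+\theta\mu(A_s),$$

and the same identity holds empirically. Evaluate $Q_n^g$ at $\{i:\hat x_i>s\}$, apply (20) and integrate over $s\in[0,1]$. This gives

$$\mathbb EJ_n(\hat x)-\theta\,\mathbb E\frac1n\sum_i|\hat x_i-x_i^*|\ge J(u^*)-\omega(\theta)-\varepsilon_n,$$

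which implies (4). ∎

**Lemma 3.** Under the assumptions of Theorem 2, (20) holds for every measurable $g$ with $|g|\le b$.

*Proof.* Write $a_l=\mathbb E\min Q_l^g\in[-3,0]$ for a sample of size $l\ge2$. This sequence is nondecreasing, because $Q^g_{l+1}$ is the average of its leave-one-out versions.

We may assume $\varepsilon_n\le3$, so that $R$ and $n\ge R$ are large. Then $n\rho_-\ge R$ and $n^2\gamma\ge R^2$. We pass through an auxiliary sample of size $N=n^8$.

*From $\mu$ to $N$ points.* By the coarea formula and the minimax theorem, there is an antisymmetric $h$ with $|h|\le k$ such that

$$\inf Q^g=-\int(g+\lambda f)_-\,d\mu,\qquad f(z)=\int h(z,\cdot)\,d\mu.$$

Put $f_i=(N-1)^{-1}\sum_{j\ne i}h(Z_i,Z_j)$. Then $Q_N^g(S)\ge N^{-1}\sum_{i\in S}(g(Z_i)+\lambda f_i)$ and $\mathbb E|f_i-f(Z_i)|\le(N-1)^{-1/2}$. Hence

$$a_N\ge\inf Q^g-C/n.\tag{21}$$

*The auxiliary sample has no bottleneck.* Give it the capacities $k(Z_i,Z_j)$. We claim that, with probability at least $1-1/N$, all degrees lie in $[N\rho_-/2,\,2N\rho_+]$ and

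$$\mathrm{cut}(S)\ge\gamma N^2/1000\qquad\text{whenever }N\rho_-/8\le|S|\le N/2.\tag{22}$$

The degree bounds follow from Hoeffding's inequality. For (22) we use a landmark argument in the style of Goldreich et al. (1998).

A list of $l=\lceil C\rho_-^{-2}\log N\rceil$ signed indices defines a set $A=\{z:\sum_{\iota\le l}\pm k(z,Z_{j_\iota})>0\}$. There are $(2N)^l$ lists. Condition on the landmarks, and apply Hoeffding's inequalities for means and U-statistics to the other points. By a union bound, for every list the empirical mass of $A$ is within $\gamma/100$ of $\mu(A)$, and its empirical cut divided by $N^2$ is within $\gamma/100$ of $\mathrm{TV}(1_A)$. This holds because $\sqrt{l\log N/N}\le Cn^{-3}\log n$, while $\gamma\ge n^{-2}$.

Suppose $S$ violates (22). Call a node exceptional if more than a quarter of its degree crosses the cut. The exceptional nodes have total degree at most $8\,\mathrm{cut}(S)$, and so number at most $0.016N\rho_-$.

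Choose landmarks uniformly at random, with sign $+$ exactly on $S$. By Hoeffding's inequality, with positive probability $A$ agrees with $S$ on all non-exceptional nodes. Such an $A$ has empirical cut at most $9\,\mathrm{cut}(S)$. Therefore $\mathrm{TV}(1_A)<\gamma$, while $A$ and its complement both have mass at least $\rho_-/16$. This contradicts (2), and proves the claim.

*Redundancy.* Multiply the capacities by $\sigma=\lambda/(N(N-1))$. Add two nodes $o_0,o_1$ that are always kept, and join them to node $i$ with capacities $(b+g/2)(Z_i)/N$ and $(b-g/2)(Z_i)/N$, respectively. The minimum cut between them equals

$$\min Q_N^g+N^{-1}\sum_i(b-g/2)(Z_i).\tag{23}$$

Keep the other nodes with probability $q=n/(2N)$. On the event above, we check that this graph is $cR$-redundant.

The two new edges at a node have total capacity at most $6/(\beta N)$, and each has capacity at least $1/(2N)$. So (R1) follows from $n\rho_-\ge R$ and $n\beta\ge R$.

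Conditions (R2) and (R3) are invariant under complementation. Consider therefore a set $\tilde S$ whose part $S$ in the auxiliary sample has $|S|\le N/2$.

- Suppose $|S|\ge N\rho_-/8$. Then $\mathrm{cut}(\tilde S)\ge c\lambda\gamma$ by (22). Random nodes have degree at most $C(\lambda\rho_++1/\beta)/N$, which gives (R2). Also $\sigma\le Cq^2\lambda\gamma/(n^2\gamma)$, which gives (R3).
- Suppose $|S|<N\rho_-/8$. Then $\mathrm{cut}(\tilde S)\ge\sigma|S|N\rho_-/4$. If $\tilde S\ne S$, also $\mathrm{cut}(\tilde S)\ge1/4$. Every random node satisfies
$$c(j,\tilde S)\le\sigma|S|+6(\beta N)^{-1}1\{\tilde S\ne S\},$$
which gives (R2). The premise of (R3), for $\tilde S$ or its complement, requires a random node with $c(j,\tilde S)\ge d_j/2\ge\sigma N\rho_-/4$. This forces $\tilde S\ne S$ and $\sigma\le48/(\beta\rho_-N^2)\le Cq^2/R^2$, which gives (R3).

Apply Theorem 1(a) with $\mathcal M=\{o_0,o_1\}$. The quantity (23) is nonnegative, is at most $Cn$, and has mean at most $C$. The expectation of its second term is unchanged by sampling. Writing $Q^\xi$ for the sampled version of $Q^g_N$, we obtain

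$$\mathbb E\min Q^\xi\ge a_N-C\log^4n/\sqrt R.\tag{24}$$

*From the thinned sample to $n$ points.* The number $\nu$ of kept points is binomial with mean $n/2$. Given $\nu$, these points are i.i.d. The two terms of $Q^\xi$ are those of $Q_\nu^g$, multiplied by

$$\frac\nu{Nq}\qquad\text{and}\qquad\frac{\nu(\nu-1)}{N(N-1)q^2}.$$

Both factors differ from one by $O(n^{-1/2})$ in mean absolute value. At a minimizer of $Q_\nu^g$, both terms are at most $\nu^{-1}\sum b(Z_i)$ in absolute value, since the minimum is nonpositive. Moreover, $2\le\nu\le n$ except with exponentially small probability. Monotonicity of $a_l$ now gives

$$\mathbb E\min Q^\xi\le a_n+C/\sqrt n.$$

Together with (21) and (24), this proves (20). ∎

## 5 CONCLUSION

Under a redundancy condition, the flows that govern nLasso are determined by the population. Any sufficiently dense random sample of nodes reproduces them, at a rate in $R$ that is optimal up to logarithmic factors. Flow conditions can thus be verified once, in the population, and nLasso has a large-sample limit without geometric assumptions on the data. We have not determined the correct power of $\log N$. It also remains open whether the same holds for multicommodity flows.
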